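# The Space Needed for On-line Approximate Counting of Skewed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Talbot's Log-Frequency Sketch estimates the frequency of every object in a data set in one pass, using constant space per object on power-law data. We determine how much space this task needs for relative error $\epsilon\le1/4$ and failure probability $\delta\le1/4$. We assume free random hash functions, a sparse support of at least polylogarithmic size, and a known bound on the sorted list of frequencies. For every such list, the optimum is $\log(1/\delta)+(1-\delta)\Psi$ bits per object, where $\Psi$ is an explicit entropy of the list, up to an error logarithmic in this quantity. The error is $O(1)$ bits when $\delta\Psi\le1$ and $\log\log(1/\delta)\le\epsilon^{-1/24}$. The upper bound touches one short bucket per operation. The lower bound holds however the counters share their memory. Earlier lower bounds for many counters were tight only up to a constant factor.

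## 1 Introduction

A table of approximate frequencies can be far smaller than an exact one, because it need store neither the objects nor their precise counts. The Log-Frequency Sketch of Talbot [2009] builds such a table on-line by writing the counters of Morris [1978] in unary into a Bloom filter. Its main guarantees (Theorems 3 and 4 there) are bounded relative error and a constant expected number of probes per observation.

These constants grow quickly with the accuracy. The analysis uses Chebyshev's inequality, so relative error $\epsilon$ with failure probability $\delta$ calls for a counter base $1+\Theta(\epsilon^2\delta)$. If $\gamma$ is the mean natural logarithm of the frequencies, the unary codes then take on the order of $\gamma/(\epsilon^2\delta)$ bits per object. The probe bound becomes $O(\epsilon^{-4}\delta^{-2})$. Better counters and tables have appeared since. However, the lower bounds we know of leave a factor of up to $3+o(1)$ open for one counter [Nelson and Yu, 2022], and an unspecified constant factor for many [Aden-Ali *et al.*, 2022].

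We replace these multiplicative gaps by an additive one. Under the assumptions of Theorem 1 (free random hashing, a known frequency profile, a sparse support that is not too small, and $\epsilon,\delta\le1/4$), we prove the following.

(i) (*Space*) For an explicit entropy $\Psi$ of the profile, $\log(1/\delta)+(1-\delta)\Psi+O(\log(2+\delta\Psi))$ bits per object suffice. This is at most
$$\log(1/\delta)+2\log(1/\epsilon)+\log\log(1/\delta)+\log(1+\gamma)+O(1).$$

(ii) (*Update complexity*) In the worst case, each operation probes $O(1+\log^4(1/\epsilon\delta)/w)$ consecutive $w$-bit words, provided that a word can hold a frequency.

(iii) (*Optimality*) No on-line scheme improves on the first bound in (i) by more than a term logarithmic in that bound. If $\delta\Psi\le1$ and $\log\log(1/\delta)\le\epsilon^{-1/24}$, none saves more than $O(1)$ bits per object.

The main contribution is (iii). The scheme behind (i) and (ii) is built from known components.

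Section 2 states the problem and the main theorem, and Section 3 discusses earlier work. Section 4 gives the scheme and Section 5 the lower bound. Section 6 evaluates the bound for particular kinds of data, and Section 7 concludes.

## 2 Problem Statement

A data set $D$ is a sequence of observations from a universe $U$, and $F(x)$ is the number of occurrences of $x$ in $D$. Throughout, $0<\epsilon,\delta\le1/4$, logarithms are to base 2, $H$ is entropy and $h$ is the binary entropy function. All implied constants are absolute.

### 2.1 Approximation schemes

A *profile* is a list $f=(f_1,\dots,f_n)$ of positive integers, with maximum $f_{\max}$. A data set *fits* $f$ if its distinct objects can be given distinct indices $i$ so that the object with index $i$ occurs at most $f_i$ times. Every prefix of such a data set also fits $f$.

An *on-line $(\epsilon,\delta)$-scheme* for $f$ maintains an $m$-bit memory during one pass. For every fixed data set that fits $f$ and every $x\in U$, its estimate must satisfy
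$$\Pr\big[\,|\hat F(x)-F(x)|\le\epsilon F(x)\,\big]\ge1-\delta .$$
In particular, an unseen object must get the estimate 0 with probability at least $1-\delta$.

The scheme may depend on $f,\epsilon,\delta$ and $U$. It has free access to a read-only random string, which supplies its hash functions, and to fresh coins in each operation. Queries do not change the memory. As in [Talbot, 2009], we measure time by memory probes.

### 2.2 The space bound

Put
$$\nu=\epsilon^{-2}\log(1/\delta),\qquad \sigma(y)=\nu\log(1+y/\nu),\qquad k(y)=\lceil\log\sigma(y)\rceil .$$
The function $\sigma$ is increasing and concave, with $\sigma(0)=0$ and $\sigma(\nu)=\nu$. Also $\sigma(y)\le y\log e$ for all $y\ge 0$, and $\sigma(y)\ge y$ for $y\le\nu$. We call $k(f_i)\ge1$ the *class* of $f_i$. Let $K$ be the class of a uniformly random entry of the profile, and define
$$\Psi=\mathbb E[K]+H(K).$$
Roughly, $\mathbb E[K]$ pays for the bits of a counter and $H(K)$ pays for saying how many bits it has. The remaining parameters are
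$$\rho=\log(2+\delta\Psi),\qquad \Gamma=\max\{0,\ \log\log(1/\delta)-\epsilon^{-1/24}\},\qquad \lambda=\log(1/\epsilon\delta)+\log\log(4f_{\max}).$$

**Theorem 1.** *Let $f$ be any profile with $n\ge\lambda^4$, and let $|U|\ge n/\delta$. The least memory size $m$ of an on-line $(\epsilon,\delta)$-scheme for $f$ satisfies*
$$-\Gamma-O(\rho)\ \le\ \frac mn-\log\frac1\delta-(1-\delta)\Psi\ \le\ O(\rho).$$
*The upper bound is attained by a scheme that touches $O(\lambda^4)$ consecutive bits per operation.*

Theorem 1 follows from Theorems 2 and 3 below. Both $\rho$ and $\Gamma$ are $O(\log(\log(1/\delta)+\Psi))$, so the leading term is determined for all $\epsilon,\delta\le 1/4$.

### 2.3 Inequalities used

Besides standard facts about entropy, we use three published inequalities.

**(A)** [Freedman, 1975] Suppose a martingale starts at 0, has increments of absolute value at most $b$, and has conditional variances summing to at most $v$. Then its final value is at least $a>0$ with probability at most $\exp(-a^2/(2v+2ab/3))$.

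**(B)** [Erdős, 1945] Let $y_1,\dots,y_L$ be reals with $|y_i|\ge1$, and let $s$ be a positive integer. The number of sign choices for which $\sum\pm y_i$ lies in a given open interval of length $2s$ is at most the sum of the $s$ largest binomial coefficients $\binom Li$.

**(C)** [Matoušek and Vondrák, 2008, Proposition 7.3.2] For even $L$ and an integer $0\le s\le L/8$,
$$\Pr[\mathrm{Bin}(L,1/2)\ge L/2+s]\ge\tfrac1{15}e^{-16s^2/L}.$$

## 3 Related Work

The Log-Frequency Sketch extends the static filter of Talbot and Osborne [2007]. Van Durme and Lall [2009] combine Morris counters with Bloom filters in a related way. Replacing objects by fingerprints, at $\log(1/\delta)+O(1)$ bits each, goes back to Carter *et al.* [1978]. Bercea and Even [2020] store fingerprints with variable-length exact counters in small buckets. Blelloch *et al.* [2026] maintain general arrays in nearly their empirical entropy with constant-time operations. These results compress given counter values, and leave open how much entropy approximate counters must have.

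Nelson and Yu [2022] show that $\log\log N+2\log(1/\epsilon)+\log\log(1/\delta)+O(1)$ bits suffice to count to $N$. Our scheme obtains the same guarantee from the floating-point counter of Csűrös [2010], and combines it with fingerprints and buckets as above. It also discards some objects to save space, as lossy dictionaries do [Pagh and Rodler, 2001].

The closest work is that of Aden-Ali *et al.* [2022]. For $n$ counters with total count at most $nN$, small $\delta$ and $\epsilon<c/\log\log(1/\delta)$, they prove a lower bound of
$$\Omega\big(n\min\{\log N,\ \log\log N+\log(1/\epsilon)+\log\log(1/\delta)\}\big).$$
We borrow two ideas from them: interleaving increments at several scales, and conditioning on intermediate memory states so that stretches of the input become independent. Charging the memory for each earlier input by the chain rule is due to Braverman *et al.* [2020]. Combining symmetrization with (B) is the classical route to the Kolmogorov–Rogozin inequality.

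The argument of Aden-Ali *et al.* obtains a constant amount of information from each scale, and so loses a constant factor. Our scales are spaced by varying ratios, and we recover almost all the bits between consecutive scales. Apart from the effect of $\delta$, the losses have a bounded sum. The price is a smaller range of $\epsilon$ in which we obtain the whole $\log\log(1/\delta)$ term.

## 4 An On-line Approximation Scheme

### 4.1 A single counter

Fix $0<\eta<1$ and let $\nu'=\lceil5\epsilon^{-2}\ln(2/\eta)\rceil$. The counter starts in state 0. On each observation it moves from state $c$ to $c+1$ with probability $2^{-\lfloor c/\nu'\rfloor}$. Its estimate is $G(c)=\sum_{0\le i<c}2^{\lfloor i/\nu'\rfloor}$.

**Lemma 1.** *The state $C$ after $F\ge1$ observations satisfies*
$$\mathbb E[2^{C/\nu'}]\le1+F/\nu'\qquad\text{and}\qquad\Pr[|G(C)-F|>\epsilon F]\le\eta .$$

*Proof.* The function $G$ interpolates the convex function $\nu'(2^{c/\nu'}-1)$ linearly between multiples of $\nu'$. Hence
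$$2^{c/\nu'}\le1+G(c)/\nu'.\tag{1}$$
The estimate minus the number of observations is a martingale, so $\mathbb E[G(C)]=F$. This gives the first claim.

From state $c$, both the absolute value and the variance of the martingale increment are at most $2^{\lfloor c/\nu'\rfloor}-1\le G(c)/\nu'$. Stop the martingale when $G$ first exceeds $2F$. If this happens within $F$ observations, the stopped value exceeds $\epsilon F$, so it suffices to bound the stopped martingale. Apply (A) to both tails with $b=2F/\nu'$ and $v=2F^2/\nu'$. The resulting bound is at most $2\exp(-\epsilon^2\nu'/5)\le\eta$. □

### 4.2 A table of counters

Choose
$$\eta=\frac{\delta}{8+4\delta\Psi},\qquad r=\lceil\log(1/\eta)\rceil,\qquad d=\lceil\log(\nu'/\nu)\rceil,\qquad s_k=2^{k+d}.$$
Then $\nu'\ge\nu$, $r=\log(1/\delta)+O(\rho)$ and $d=O(\rho)$.

Let $k_{\max}=k(f_{\max})$. For $1\le k\le k_{\max}$, put $\pi_k=\Pr[K=k]$ and $\pi'_k=(\pi_k+1/k_{\max})/2$. Define
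$$Q(c)=\sum_k\pi'_k\,(2^{1/s_k}-1)\,2^{-c/s_k}\qquad(c\ge1).$$
Since $\sum_cQ(c)\le1$, there is a prefix code for counter states with lengths $\lceil\log(1/Q(c))\rceil$. These lengths are non-decreasing in $c$. Using $2^{1/s}-1\ge1/(2s)$, for every $k$ we have
$$\lceil\log(1/Q(c))\rceil\le\log(1/\pi'_k)+k+d+2+c/s_k.\tag{2}$$
Finally, set
$$\bar\ell=r+d+6+\lceil(1-\delta)\Psi\rceil,\quad \ell_*=r+d+5+2k_{\max},\quad B=3r\ell_*^2,\quad W=B(\bar\ell+3).$$

**Bucketed counter table (Algorithm A)**

Allocate $\lceil n/B\rceil$ buckets of $W$ bits, each serving $B$ slots. Independent hash functions give each object a uniform slot and a uniform $r$-bit fingerprint. They also mark it as *discarded* with probability $\delta-4\eta$.

A *record* consists of a 1, a fingerprint and the codeword of a counter state. A bucket lists its slots in order, writing the records of each slot followed by a 0. Process an observation $x$ as follows:

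(i) If $x$ is discarded, do nothing.

(ii) Otherwise, find the record with the fingerprint of $x$ in the slot of $x$, and update its counter. If there is no such record, create one in state 1.

(iii) Cancel the change if the bucket would exceed $W$ bits.

To estimate $F(x)$, return $G(c)$ if the matching record exists and has state $c$. Otherwise return 0.

**Theorem 2.** **Algorithm A** *is an on-line $(\epsilon,\delta)$-scheme for $f$. Each operation touches at most one bucket, of $O(\lambda^4)$ bits, and the total number of bits is at most*
$$n\big(\log(1/\delta)+(1-\delta)\Psi+O(\rho)\big)+O(\lambda^4).$$

*Proof.* We have $k_{\max}=O(\lambda)$ and $\Psi\le2k_{\max}$, so $W=O(\lambda^4)$. The space is at most $n(\bar\ell+3)+W$, as required.

For correctness, fix the data set and the query $x$, and consider the same algorithm without step (iii). Bucket lengths never decrease. So if the final length of the bucket of $x$ is at most $W$, the two algorithms give the same answer. We show that this fails with probability at most $2\eta$.

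Give the object with index $i$ the weight
$$\ell_i=r+d+4+k(f_i)+\log(1/\pi'_{k(f_i)})\le\ell_* .$$
Fix the hash functions. Consider a record shared by $p\ge1$ objects, and let $k$ be the largest of their classes and $C$ the final state. By (2), the length of the record is at most the total weight of these objects plus the *excess* $C/s_k-p$. We claim that
$$\mathbb E[2^{C/s_k-p}]\le1.\tag{3}$$

Put $\sigma'(y)=\nu'\log(1+y/\nu')$. Each of the $p$ objects has $\sigma'(f_i)\le(\nu'/\nu)\sigma(f_i)\le s_k$. If $s_k\ge\nu'$, then Lemma 1, Jensen's inequality and the subadditivity of $\sigma'$ give
$$\mathbb E[2^{C/s_k}]\le2^{\sigma'(\sum f_i)/s_k}\le2^p .$$
If $s_k<\nu'$, then each of these $f_i$ is below $\nu'$. Hence $f_i\le\sigma'(f_i)\le s_k$ and $C\le ps_k$. This proves (3).

Different records use independent coins. By (3) and Markov's inequality, the total excess in the bucket exceeds $r$ with probability at most $2^{-r}\le\eta$.

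Now let the hash functions vary. The average of the $\ell_i$ is at most $r+d+5+\Psi$, and $4\eta\Psi\le1$. So the total weight of the undiscarded objects other than $x$ in the bucket has mean at most $B\bar\ell$. It is a sum of independent terms in $[0,\ell_*]$, with variance at most $B\ell_*^2$. By (A), it exceeds $B\bar\ell+B$ with probability at most $\exp(-B/(3\ell_*^2))\le\eta$.

Outside these two events, the bucket length is at most
$$B+(B\bar\ell+B)+\ell_*+r\le W.$$
The four terms account for the slot terminators, the other objects, $x$ itself and the excess.

Another observed object shares the slot and fingerprint of $x$ with probability at most $2^{-r}\le\eta$. If $x$ is unseen, this is the only source of error. If $x$ has been seen, we add $\delta-4\eta$ for discarding, $2\eta$ for overflow and $\eta$ for an inaccurate counter. The total is $\delta$. □

If $w\ge\log(4f_{\max})$, then $(\log\log(4f_{\max}))^4=O(w)$. A bucket therefore occupies $O(1+\log^4(1/\epsilon\delta)/w)$ words of $w$ bits.

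## 5 A Lower Bound on On-line Schemes

The lower bound needs no assumption on $n$ or on the update time. It also covers small universes.

**Theorem 3.** *Let $f$ be any profile, let $|U|\ge n$, and put $u=\lfloor\min\{|U|/n,\,1/\delta\}\rfloor$. Every on-line $(\epsilon,\delta)$-scheme for $f$ has*
$$m/n\ \ge\ \log u+(1-\delta)\Psi-\Gamma-O(\rho).$$

We give the scheme a random data set in which each object arrives in batches of several sizes, the smaller batches more often. Queries reveal the identity and order of magnitude of each object. For each batch size, we show that the scheme must also track quite precisely how much arrives between consecutive batches of that size. Otherwise the independent errors would accumulate and spoil its final estimate. Each batch size thus forces the scheme to hold a different range of the digits of the count.

Throughout this section, put
$$\Lambda=\min\{\log(1/\delta),\,2^{\epsilon^{-1/24}}\},\qquad\text{so that}\qquad\Lambda/\epsilon^2=2^{-\Gamma}\nu .$$

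### 5.1 Batch sizes

Let $V\le\Lambda/\epsilon^2$ be a power of two. Start with $w_0=V$ and $R_0=1$. Given $w_j$, let $z_j$ be the largest power of two not exceeding $\min\{w_j,1/\epsilon\}^{1/24}$. If $z_j<2^{10}$, stop and set $J=j$. Otherwise put
$$w_{j+1}=w_j/z_j^6,\qquad R_{j+1}=V/(z_jw_{j+1}).$$
*Level* $j$ will consist of $R_j$ batches with values below $w_j$.

**Lemma 2.** *The $R_j$ are powers of two with $R_0\le\dots\le R_J\le V$. Moreover:*

*(a) For $j<J$ we have $w_j\ge z_j^{24}$, $\epsilon\le z_j^{-24}$, $R_{j+1}\ge z_j^5$ and $z_j^{3/4}/2\le z_{j+1}\le z_j$.*

*(b) $\sum_{j<J}(\log z_j)/z_j\le1$.*

*(c) $w_J=O(1)$ and $Jh(\delta)=O(\log(2+\delta\log V))$.*

*Proof.* The first sentence and (a) follow from the definitions, using $R_{j+1}=z_j^5V/w_j$ and $w_{j+1}\ge z_j^{18}$. If $1/\epsilon<2^{240}$, then $V=O(1)$. Otherwise the stopping rule gives $w_J<2^{240}$. In both cases $w_J=O(1)$.

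For the remaining claims we may assume $J\ge1$. Let $Z\ge2^{10}$ be the largest power of two not exceeding $\epsilon^{-1/24}$. Then
$$\log V\le\log\Lambda+48\log(2Z),\qquad\log\Lambda\le2Z .$$
At most $\log V/(6\log Z)=O(1+\log\Lambda)$ indices $j<J$ have $z_j=Z$. Together they contribute at most $\log V/(6Z)<1/2$ to the sum in (b).

Every other index $j<J$ has $z_j^{24}\le w_j<(2z_j)^{24}$. This implies $z_{j+1}<z_j$ and $w_{j+1}\le w_j^{7/8}$. So these indices contribute at most $\sum_{i\ge10}i2^{-i}<1/2$, and there are $O(\log(2+\log V))$ of them.

This proves (b) and shows that $J=O(\log(1/\delta)+\log(2+\delta\log V))$. Since $h(\delta)\log(1/\delta)=O(1)$, (c) follows. □

### 5.2 A random data set

**Identities.** Take disjoint sets $U_1,\dots,U_n\subseteq U$ of size $u$. Choose $x_i\in U_i$ uniformly and independently.

**Magnitudes.** For an integer $a\ge0$, put $\chi(a)=1+\max\{0,a-\lfloor\log_8\nu\rfloor\}$. The definition of $\sigma$ gives
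$$\sigma(8^a)=\Theta(\min\{8^a,\nu\}\,\chi(a)).$$

For each class $k$ that occurs, let $N_k$ be the least $f_i$ in that class. Let $A_k$ be the largest $a\ge0$ with $3\cdot8^a\le N_k$, or 0 if there is none. Then $8^{A_k}\le N_k<24\cdot8^{A_k}$, so $\sigma(8^{A_k})=\Theta(2^k)$.

Let $\mathcal A_k$ consist of the $\lceil\chi(A_k)/2\rceil$ largest integers not exceeding $A_k$. Either $\mathcal A_k=\{A_k\}$, or every $a\in\mathcal A_k$ has $8^a>\nu$ and $\chi(a)\ge\chi(A_k)/2$. In both cases, for all $a\in\mathcal A_k$,
$$2^k=\Theta(\sigma(8^a))=\Theta(\min\{8^a,\nu\}\,|\mathcal A_k|).\tag{4}$$

Independently of the identities, let $(k_1,\dots,k_n)$ be a uniformly random rearrangement of the classes of the profile. Given these, choose each *magnitude* $a_i\in\mathcal A_{k_i}$ uniformly and independently. Write $\theta=((x_i,a_i))_{i\le n}$.

Let $V_i$ be the largest power of two not exceeding $\min\{8^{a_i},\Lambda/\epsilon^2\}$, and put $g_i=8^{a_i}/V_i$. Object $i$ uses the levels of Section 5.1 with $V=V_i$.

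**Rounds.** Fix a power of two $T\ge\nu$. Round 0 contains $8^{a_i}$ copies of each $x_i$. For each object $i$ and each of its levels $j\le J$, divide rounds $1,\dots,T$ into $R_j$ equal *periods*. In the first round of each period, insert a batch of $g_iY$ copies of $x_i$. The *value* $Y$ is a fresh uniform element of $\{0,\dots,w_j-1\}$. Within a round, order the batches by object and then by increasing level.

By Lemma 2(b), the values for object $i$ sum to at most $V_i+\sum_{j<J}V_i/z_j\le2V_i$. So from the end of round 0 onwards,
$$8^{a_i}\le F(x_i)\le3\cdot8^{a_i}.\tag{5}$$
If $a_i=0$, then $V_i=1$ and $F(x_i)=1$. In every case $F(x_i)\le N_{k_i}$, so the data set fits $f$.

Let $M_t$ be the memory after round $t$. Let $\omega$ consist of the scheme's random string and separate infinite supplies of coins: one for round 0, one for each triple (round, object index, level), and one for each possible query after each round. Then $\omega$ is independent of the data. Given $\omega$ and $\theta$, the memory after a batch is a function of the memory before it and the value of the batch. The accuracy guarantee holds conditionally on any value of $\theta$.

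### 5.3 The cost of identities and magnitudes

**Lemma 3.** *For every $t$,*
$$I(M_t;\theta\mid\omega)\ge n\big(\log u+(1-\delta)H(a_1)-O(1)\big).$$
*Also, $H(a_1)+\mathbb E[\log V_1]\ge\Psi-\Gamma-O(1)$ and $\mathbb E[\log V_1]\le\Psi+O(1)$.*

*Proof.* Since $n!\ge(n/e)^n$, the entropy of $(k_1,\dots,k_n)$ is at least $nH(K)-n\log e$. So the relative entropy between its law and the product of its marginals is at most $n\log e$. By data processing, the same holds for $(a_1,\dots,a_n)$. Hence
$$H(\theta)\ge n(\log u+H(a_1)-\log e).$$

From $M_t$ and $\omega$ we can compute the set $P$ of elements of $U_i$ with a non-zero estimate. It contains $x_i$ with probability at least $1-\delta$, and $\mathbb E|P|\le1+\delta u\le2$. Therefore
$$H(x_i\mid M_t,\omega)\le1+\mathbb E[\log(1+|P|)]+\delta\log u\le4 .$$

By (5), an accurate estimate of $F(x_i)$ lies in $[\frac34 8^{a_i},\frac{15}4 8^{a_i}]$, and so determines $a_i$. Let $\mathcal E$ be the event that the estimate is inaccurate, and let $p$ be the law of $a_i$. Since $\Pr[\mathcal E\mid a_i]\le\delta$, Gibbs' inequality gives
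$$H(a_i\mid x_i,M_t,\omega)\le1+\Pr[\mathcal E]\,H(a_i\mid\mathcal E)\le1+\mathbb E\big[\mathbf 1_{\mathcal E}\log(1/p(a_i))\big]\le1+\delta H(a_i).$$
Subtracting these two bounds, summed over $i$, from $H(\theta)$ proves the first claim.

By (4), each value of $a_1$ is compatible with $O(1)$ classes. So
$$H(a_1)\ge H(K)+\mathbb E[\log|\mathcal A_K|]-O(1).$$
The other two claims now follow from (4) and from
$$0\le\log\min\{8^{a_1},\nu\}-\log V_1\le\Gamma+1.\qquad\square$$

### 5.4 Recovering the sum of a period

In Lemmas 4 and 5 we fix $\theta$. The batch values are then independent of each other and of $\omega$.

Consider an object $i$ and a level $j<J$. Write $V=V_i$, $z=z_j$ and $R=R_j$, and put
$$\Delta_j=w_{j+1}/z=w_j/z^7 .$$
For $1\le r\le R$, let $X_r$ be the sum of all batch values of object $i$, at all levels, in its $r$-th level-$j$ period.

**Lemma 4.** *There are estimates $\hat X_r$, each a function of $\omega$ and the memory states at the two ends of period $r$, such that*
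$$\frac1R\sum_r\Pr[|X_r-\hat X_r|>\Delta_j]\le\delta+\frac3z .$$

*Proof.* Use the final estimate to define $\phi=\hat F(x_i)/g_i-V$, and put $\Delta=3\epsilon V$. By (5), $|\sum_rX_r-\phi|\le\Delta$ with probability at least $1-\delta$. If $j=0$, then $R=1$ and $\Delta\le\Delta_0$, so $\hat X_1=\phi$ works. Assume from now on that $j\ge1$.

*Conditioning.* Let $\tau$ consist of $\omega$ and the memory states at all level-$j$ period boundaries, including $M_0$ and $M_T$. Given $\omega$, fixing these states imposes a separate constraint on the batches of each period. So the $X_r$ are independent given $\tau$. The conditional law of $X_r$ depends only on $\omega$ and the two states bounding period $r$.

Given $\tau$, draw an independent copy $(X'_r)$ of $(X_r)$, and put $\xi_r=X_r-X'_r$. Choose $\hat X_r$ to minimize $\Pr[|X_r-\hat X_r|>\Delta_j\mid\tau]$. This minimum is at most $\Pr[|\xi_r|>\Delta_j\mid\tau]$.

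Put $L=R/z$. Call $\tau$ *vague* if
$$\sum_r\Pr[|\xi_r|>\Delta_j\mid\tau]\ge2L .$$
The average in the lemma is at most $\Pr[\text{vague}]+2/z$. It therefore suffices to prove $\Pr[\text{vague}]\le\delta+1/z$.

*Parameters.* Lemma 2(a) gives $z\le z_{j-1}\le z^2$. So $L$ is a power of two with $L\ge z^4$ and $L\ge V/(z^3w_j)$. Let
$$s=\lfloor2\Delta/\Delta_j\rfloor+1\le6\epsilon Vz^7/w_j+1 .$$
Using $\epsilon\le z^{-24}$, $w_j\ge z^{24}$ and $\epsilon^2V\le\Lambda$, we get
$$\frac sL\le6\epsilon z^{10}+\frac1L\le\frac18,\qquad\frac{s^2}L\le\frac{72\epsilon^2Vz^{17}}{w_j}+\frac2L\le\frac{72\Lambda}{z^7}+\frac2{z^4}.\tag{6}$$

*Anti-concentration.* Note that $\tau$ determines $\phi$. Put
$$q(\tau)=\Pr\Big[\,\big|\textstyle\sum_rX_r-\phi\big|\le\Delta\ \Big|\ \tau\Big].$$
Then $\mathbb E[1-q]\le\delta$ and $q(\tau)^2\le\Pr[|\sum_r\xi_r|\le2\Delta\mid\tau]$.

Suppose that $\tau$ is vague. By Chebyshev's inequality, at least $L$ indices have $|\xi_r|>\Delta_j$ with conditional probability at least $1-2/L$. Given all the $|\xi_r|$, the signs of the non-zero terms are independent and uniform. Fix all the signs except those of $L$ large terms, and apply (B), using $2\Delta<s\Delta_j$. This gives
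$$1-q(\tau)^2\ge(1-2/L)(1-\beta),\tag{7}$$
where $\beta$ is $2^{-L}$ times the sum of the $s$ largest coefficients $\binom Li$.

If $z\ge\Lambda$, then (6) gives $\beta\le s/\sqrt L\le2/z^2$. By (7), $q(\tau)\le2/z$ for every vague $\tau$. Hence
$$\Pr[\text{vague}]\le\frac{\delta}{1-2/z}\le\delta+\frac1z .$$

If $z<\Lambda$, then (6) gives $16s^2/L\le\Lambda/4$. By (C), $1-\beta\ge e^{-\Lambda/4}/15$. So (7) gives $1-q(\tau)\ge e^{-\Lambda/4}/60$ for every vague $\tau$. Since $\delta\le2^{-\Lambda}$ and $\Lambda>2^{10}$,
$$\Pr[\text{vague}]\le60\,\delta e^{\Lambda/4}\le60\cdot2^{-\Lambda/2}\le1/\Lambda<1/z.\qquad\square$$

### 5.5 The cost of the digits

**Lemma 5.** *For every fixed value of $\theta$,*
$$\frac1T\sum_{t=1}^TH(M_t\mid\omega)\ \ge\ \sum_{i=1}^n\Big((1-\delta)\log V_i-O(\log(2+\delta\log V_i))\Big).$$

*Proof.* List the values of all batches, of all objects, in order as $Y_1,Y_2,\dots$. The chain rule gives
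$$H(M_t\mid\omega)=\sum_bI(M_t;Y_b\mid Y_{<b},\omega).\tag{8}$$

Fix $t$, an object $i$ and a level $j<J$. Among the batches of object $i$ in rounds up to $t$, let $b_0$ be the last one at level $j$ and $b_1$ the last one at level $j+1$. The periods are nested, so $b_0<b_1$. Let $\mathcal B$ be the set of batches $b$ of object $i$ with $b_0\le b<b_1$. For fixed $t$, these sets are disjoint over all pairs $(i,j)$.

Let $I_{t,i,j}$ be the part of the sum (8) indexed by $\mathcal B$. Since the values are independent and conditioning reduces entropy,
$$I_{t,i,j}=\sum_{b\in\mathcal B}\big(H(Y_b)-H(Y_b\mid M_t,Y_{<b},\omega)\big)\ge I(M_t;Y_{\mathcal B}\mid Y_{<b_0},\omega).$$
Put $A=\sum_{b\in\mathcal B}Y_b$. Because $A$ includes $Y_{b_0}$, the residue $A\bmod w_j$ is uniform and independent of $(Y_{<b_0},\omega)$. Let $Y^+$ denote all values after round $t$. Then
$$I_{t,i,j}\ge\log w_j-H(A\bmod w_j\mid M_t,Y_{<b_0},Y^+,\omega).\tag{9}$$

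Let $r$ be the level-$j$ period containing round $t$. The variables conditioned on in (9) determine the memory at both ends of this period, and hence determine $\hat X_r$. They also determine the part of $X_r$ that arrives before $b_0$ or after round $t$. The remaining part of $X_r$ is
$$A+Y_{b_1}+E,$$
where $E$ is the sum of the values of object $i$ that come after $b_1$ in rounds up to $t$.

The sum $E$ involves only levels $l\ge j+2$, so it is zero if $j+1=J$. Otherwise it contains at most $R_l/R_{j+1}\le z_jw_{j+1}/w_l$ values from level $l$. By Lemma 2(a),
$$\operatorname{Var}(E)\le\sum_{l\ge j+2}\frac{z_jw_{j+1}w_l}{12}\le\frac{z_jw_{j+1}^2}{6z_{j+1}^6}\le\frac{11\Delta_j^2}{z_j^{3/2}}\le\frac{\Delta_j^2}{z_j}.$$
So $|E-\mathbb E[E]|>\Delta_j$ with probability at most $1/z_j$.

Suppose that $|E-\mathbb E[E]|\le\Delta_j$ and $|X_r-\hat X_r|\le\Delta_j$. Since $0\le Y_{b_1}<w_{j+1}$, the sum $A$ then lies in an interval determined by the conditioned variables. This interval contains at most $w_{j+1}+4\Delta_j=w_{j+1}(1+4/z_j)$ integers.

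Let $p_t$ be the probability that $A$ lies outside this interval. Fano's inequality and (9) give
$$I_{t,i,j}\ge(1-p_t)\log(w_j/w_{j+1})-h(p_t)-\log(1+4/z_j).$$
A uniform round lies in a uniform period. So by Lemma 4, the average of $p_t$ over $t$ is at most $\delta+4/z_j\le1/2$. The function $h$ is concave and subadditive, and $\log(w_j/w_{j+1})=6\log z_j$. Therefore
$$\frac1T\sum_tI_{t,i,j}\ge(1-\delta)\log\frac{w_j}{w_{j+1}}-h(\delta)-O\Big(\frac{\log z_j}{z_j}\Big).$$

Sum over $j<J$. The main terms telescope to $(1-\delta)\log(V_i/w_J)$, and Lemma 2(b) and (c) bound $w_J$ and the losses. All terms of (8) are non-negative, so summing over $i$ completes the proof. □

*Proof of Theorem 3.* For every $t$,
$$m\ge H(M_t\mid\omega)=I(M_t;\theta\mid\omega)+H(M_t\mid\theta,\omega).$$
Average over $t$. Apply Lemma 3 to the first term, and Lemma 5, averaged over $\theta$, to the second. This gives
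$$m/n\ge\log u+(1-\delta)\big(H(a_1)+\mathbb E[\log V_1]\big)-O\big(\mathbb E[\log(2+\delta\log V_1)]\big).$$
By Lemma 3, the middle term is at least $(1-\delta)\Psi-\Gamma-O(1)$. By Lemma 3 and Jensen's inequality, the last term is $O(\rho)$. □

## 6 Consequences

### 6.1 Data with a known mean log-frequency

Talbot's structures are sized from $n$ and $\gamma$. **Algorithm A** can be configured from these and a bound on the largest frequency, without the full profile.

**Corollary 1.** *Consider data sets with at most $n$ distinct objects, frequencies at most $f_{\max}$, and $\sum_{x:F(x)>0}\ln F(x)\le n\gamma$. If $n\ge\lambda^4$, a single scheme gives the $(\epsilon,\delta)$ guarantee on all of them. It touches $O(\lambda^4)$ consecutive bits per operation and has*
$$m/n\le\log(1/\delta)+\min\{\log\nu+\log(1+\gamma),\ 2\gamma\log e\}+O(1).$$

*Proof.* Pad the list of frequencies with ones to obtain a profile of length $n$. The proof of Theorem 2 uses $\pi$ and $\Psi$ only through three facts: $\sum_k\pi_k\le1$, $\mathbb E[K+\log(1/\pi_K)]\le\Psi$, and $\Psi=O(\lambda)$. We may therefore substitute any weights and any number with these properties.

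Let $k_0=\lceil\log(\nu(1+\gamma))\rceil$. Since $\sigma(y)\le\nu(1+\log y)$ for $y\ge1$, we have $\mathbb E[2^{K-k_0}]=O(1)$. With $\pi_k=2^{-|k-k_0|}/3$, the expectation above is at most
$$k_0+2\,\mathbb E[\max\{0,K-k_0\}]+2=k_0+O(1).$$
With $\pi_k=2^{-k}$, it is $2\mathbb E[K]\le2\gamma\log e+4$.

Use the smaller bound. It is $O(\lambda)$, as we may assume $\gamma\le\ln f_{\max}$. Finally, $(1-\delta)y+O(\log(2+\delta y))\le y+O(1)$ for all $y\ge0$. □

By Gibbs' inequality, the same two expectations also bound the true value of $\Psi$. This gives the second statement in item (i) of the introduction.

### 6.2 Power laws

**Corollary 2.** *Let $0<\alpha\le1$ and $f_i=\lfloor(n/i)^{1/\alpha}\rfloor$. If $n$ is large enough in terms of $\alpha,\epsilon,\delta$, and $|U|\ge n/\delta$, then Theorem 1 applies with*
$$\Psi=\frac{1-\nu^{-\alpha}}{\alpha\ln2}+\log\frac1\alpha+O(1).$$

*Proof.* For fixed $\alpha,\epsilon,\delta$, the parameter $\lambda$ grows like $\log\log n$, so $n\ge\lambda^4$ eventually.

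Let $\zeta$ be uniform on $(0,1]$ and put $Y=\alpha^{-1}\log(1/\zeta)$. This is exponential with mean $1/(\alpha\ln2)$. Realize $K$ as the class of $f_{\lceil n\zeta\rceil}$. Then $K\le K_\infty:=k(\lfloor2^Y\rfloor)$, and $K\to K_\infty$ almost surely. So the non-negative integer $K_\infty-K$ has mean tending to 0, and hence entropy tending to 0. It suffices to evaluate $\mathbb E[K_\infty]+H(K_\infty)$.

Put $y=\log\nu$ and $p=\Pr[Y>y]=\nu^{-\alpha}$. When $Y\le y$, we have $K_\infty=Y+O(1)$. When $Y>y$, we have $K_\infty=y+\log(1+Y-y)+O(1)$. By memorylessness, in this second case $K_\infty$ has conditional mean distance $O(1)$ from $y+\log(1/\alpha)$, and so has conditional entropy $O(1)$. Thus
$$\mathbb E[K_\infty]=\frac{1-p}{\alpha\ln2}+p\log\frac1\alpha+O(1),\qquad H(K_\infty)=(1-p)H(\lfloor Y\rfloor\mid Y\le y)+O(1).$$
Both $H(\lfloor Y\rfloor)$ and $H(\lfloor Y\rfloor\mid Y>y)$ equal $\log(1/\alpha)+O(1)$. It follows that $H(K_\infty)=(1-p)\log(1/\alpha)+O(1)$. □

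### 6.3 Shared memory and the cost of working on-line

**Corollary 3.** *Let $f_i=N\ge\nu^2$ for all $i$, and put*
$$\Phi=\log\log N+2\log(1/\epsilon)+\log\log(1/\delta).$$
*Assume that $\delta\Phi\le1$ and $\log\log(1/\delta)\le\epsilon^{-1/24}$.*

*(a) If $|U|=n$, the optimal space is $n(\Phi\pm O(1))$. So sharing memory saves only $O(1)$ bits per counter.*

*(b) If $|U|\ge n/\delta$, every on-line scheme uses at least $\log(1/\epsilon)+\log\log(1/\delta)-O(1)$ more bits per object than the best table built from precomputed frequencies.*

*Proof.* Here $\Psi=k(N)=\Phi+O(1)$, $\Gamma=0$ and $\rho=O(1)$. Theorem 3 gives $m/n\ge\Phi-O(1)$ in case (a), and $m/n\ge\log(1/\delta)+\Phi-O(1)$ in case (b).

For the upper bound in (a), use $n$ separate counters from Lemma 1 with $\eta=\delta$. Freeze each one when its estimate exceeds $2N$. By (1), each has $O(\nu\log N)$ states.

For (b), hash the objects into $\lceil n/\delta\rceil$ values. Store the set of values that occur, and with each value store $\lceil\log_{1+\epsilon}F(x)\rceil$ for one object $x$ mapped to it. This table errs only on a collision. It uses $\log(1/\delta)+\log\log N+\log(1/\epsilon)+O(1)$ bits per object. □

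## 7 Conclusions

Under the assumptions of Theorem 1, on-line frequency estimation takes $\log(1/\delta)+(1-\delta)\Psi$ bits per object to leading order, for every profile. The bound is exact up to $O(1)$ bits per object when $\delta\Psi$ and $\Gamma$ are bounded.

Two lower-order gaps remain. The term $\rho$ matters when $\delta\Psi$ is large, and the term $\Gamma$ matters when $\delta$ is doubly exponentially small in a power of $1/\epsilon$. We have not determined the true space within these gaps. The additive constant in our lower bound is also large and unoptimized. The bound therefore does not decide whether the 15 bits per object reported experimentally by Talbot [2009] are close to the best possible.
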